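# THE CRITICAL ORDER OF A PERIODIC SMOOTHING SPLINE FOR GEOMETRICALLY DECREASING COVARIANCES

Claude

*Autonomous unpublished manuscript*

A continuous periodic smoothing spline is fitted to the periodogram of $n$ observations from a stationary sequence with summable fourth cumulants. The covariances are assumed to decrease at the geometric rate $e^{-a}$, apart from faster decrease on a set of lags of density zero. For every sequence $\nu\to\infty$, the least integrated mean squared error over all differential operators of order at most $\nu$ is found, with its exact constant. The efficient error, of order $n^{-1}\log n$, is attainable if and only if
$$\liminf\frac{\nu}{\log n}\ \ge\ \frac1{2\pi}\Big(\sum_{j=-\infty}^{\infty}e^{-2\pi^2j^2/a}\Big)^{-2}.$$
For polynomial splines the critical constant is $1/4$. Asymptotically optimal operators are built from the Stieltjes–Carlitz polynomials. For Gaussian sequences with positive spectral density, the lower bound persists, in a local minimax sense, when the operator is chosen from the data.

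*AMS subject classifications.* Primary 62M15, 41A15; secondary 33C47.

*Key words and phrases.* Smoothing splines, saturation, spectral density estimation, asymptotic efficiency, orthogonal polynomials.

**1. Introduction.** Cogburn and Davis [3] estimate a spectral density by fitting a periodic smoothing spline to the periodogram, with roughness measured by a differential operator $L$ of order $\nu$. For fixed $\nu$ they obtain a mean squared error of order $n^{-4\nu/(4\nu+1)}$. They also show that the lower order coefficients of a fixed $L$ do not affect the limiting kernel. Their numerical study suggests that an autoregressive spectrum calls for unbounded saturation. How fast must the order then grow, and how much can be gained from the choice of $L$?

We answer both questions for the continuous spline when the covariances satisfy the geometric condition (H) of Section 3 and the fourth cumulants are summable. Condition (H) holds for every autoregressive moving average (ARMA) spectrum that has an autoregressive part and in which no quotient of two distinct dominant roots is a root of unity. Theorem 3 shows that, as $\nu\to\infty$, the least error over operators of order at most $\nu$ is asymptotic to
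$$\frac{2\|f\|^2\,\nu}{n}\;G^{-1}\Big(\frac{\log n}{4\nu+1}\Big),$$
where $G$ is given by an elliptic integral. The critical order in the abstract follows. So does the largest gain over polynomial splines, which is a factor very close to $\pi/4$ unless the covariances decrease rapidly.

Theorem 4 shows that order $(\log n)/2\pi$ attains the usual risk bound for truncation under every summable log-convex bound on the covariances, and that $1/2\pi$ is the least constant that does so. Theorem 5 treats operators chosen from Gaussian data.

For geometrically decreasing covariances, the rate $n^{-1}\log n$ goes back to Parzen [11], and the minimax constant is in Efromovich [4]. The closest result on penalized estimators is that of Lin and Brown [9]: in the white noise model, a periodic penalty of infinite order is asymptotically minimax over analytic classes. Wahba [15] and Serra and Krivobokova [12] select the order of a spline from the data, and Heckman and Ramsay [6] select the operator. We know of no earlier lower bound that is uniform over operators of growing order.

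Our construction resembles the passage from a Butterworth filter to a Chebyshev filter. The polynomials are those of Stieltjes and Carlitz [2]. The idea that a weighted polynomial lives on a definite interval is due to Mhaskar and Saff [10]; for discrete weights see Kuijlaars and Van Assche [7]. Lemma 1 is a case of known asymptotics for varying recurrence coefficients [8], and is proved directly for convenience.

We write $D=d/dx$ and $\|u\|^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|u|^2$. The sign $\sim$ means that a ratio tends to 1. Sums without limits are over all integers.

**2. A family of differential operators.** Let $L=P(D)$, where $P$ is a real monic polynomial of degree $m\ge1$, and let $\lambda>0$. The continuous smoothing spline to a periodic function $u$ is the periodic function $s$ minimizing $\|s-u\|^2+\lambda^{-2m}\|Ls\|^2$. By Parseval's identity, it is obtained by multiplying the $k$th Fourier coefficient of $u$ by
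$$w_k=\frac1{1+q(k)},\qquad q(x)=\lambda^{-2m}|P(ix)|^2.\tag{1}$$
We call $(w_k)$ the *window* of the even polynomial $q$. Let $\mathcal Q_\nu$ be the set of all such $q$ with $m\le\nu$. Let $\mathcal Q^0_\nu$ be the subset for which $L=D^m$; these give the *polynomial splines*.

Fix $\alpha\ge\beta>0$, and put $A=\alpha+\beta$, $B=\alpha-\beta$. Let $b_j=j\beta$ for odd $j$ and $b_j=j\alpha$ for even $j$. Define polynomials and operators by
$$xp_j=b_{j+1}p_{j+1}+b_jp_{j-1},\qquad L_{j+1}=DL_j+b_j^2L_{j-1},\tag{2}$$
starting from $p_0=L_0=1$ and $p_{-1}=L_{-1}=0$. The characteristic polynomial of $L_j$ takes the value $i^jb_1\cdots b_j\,p_j(x)$ at $ix$. Hence every positive multiple of $p_\nu^2$ belongs to $\mathcal Q_\nu$.

We have $b_1\cdots b_\nu\,p_\nu(x)=\det(x-J)$, where $J$ is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_{\nu-1}$. The zeros of $p_\nu$ are therefore symmetric about 0 and lie in $[-A\nu,A\nu]$, so
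$$p_\nu(x)^2/p_\nu(x_0)^2\ge(x/x_0)^{2\nu}\qquad\text{for } |x|\ge x_0>A\nu.\tag{3}$$
Whenever $q(k)\ge(k/x_0)^{2\nu}$ for $|k|\ge x_0$, comparison with an integral gives
$$\sum w_k^2\le2x_0+3+2x_0/(4\nu-1).\tag{4}$$

For $t\ge A$ put
$$g(t)=\frac12\operatorname{arccosh}\frac{t^2-\alpha^2-\beta^2}{2\alpha\beta},\qquad h(t)=\int_t^\infty\frac{du}{\sqrt{(u^2-A^2)(u^2-B^2)}},$$
and define
$$G(t)=th(A)\quad(0\le t\le A),\qquad G(t)=g(t)+th(t)\quad(t\ge A).\tag{5}$$
Since $g(A)=0$ and $g'=-th'$, we have $G'(t)=h(\max(t,A))$. Thus $G$ is increasing and concave, and $G(t)/t$ is strictly decreasing for $t\ge A$. Also
$$G'(t)\ge1/t\quad(t\ge A),\qquad \lim_{t\to\infty}\,(G(t)-\log t)=1-\tfrac12\log\alpha\beta.\tag{6}$$

LEMMA 1. *For $T>A$, the quantity $\sup_{t\ge T}|\nu^{-1}\log p_\nu(\nu t)-G(t)|$ is finite for each $\nu\ge1$ and tends to 0 as $\nu\to\infty$.*

PROOF. Expanding the logarithm of the determinant,
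$$\frac1\nu\log p_\nu(\nu t)=\log t+\frac1\nu\log\frac{\nu^\nu}{b_1\cdots b_\nu}-\sum_{l\ge1}\frac{\nu^{-2l-1}\operatorname{tr}J^{2l}}{2l\,t^{2l}}.$$
The second term tends to $1-\frac12\log\alpha\beta$ by Stirling's formula. The $l$th term of the series is at most $(A/T)^{2l}$.

Let $H$ be the doubly infinite symmetric tridiagonal matrix with zero diagonal and with off-diagonal entries alternately $\alpha$ and $\beta$. Its square has $\alpha^2+\beta^2$ on the diagonal and $\alpha\beta$ two places from it. So every diagonal entry of $H^{2l}$ equals
$$c_l=\frac1{2\pi}\int_{-\pi}^{\pi}(\alpha^2+\beta^2+2\alpha\beta\cos\omega)^l\,d\omega.$$
Fix $l$. Summing over closed paths shows that the $j$th diagonal entry of $J^{2l}$ is $c_lj^{2l}+O(\nu^{2l-1})$, apart from a bounded number of entries which are $O(\nu^{2l})$. Hence $\nu^{-2l-1}\operatorname{tr}J^{2l}\to c_l/(2l+1)$. It follows that $\nu^{-1}\log p_\nu(\nu t)$ converges, uniformly for $t\ge T$, to
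$$\log t+1-\tfrac12\log\alpha\beta-\sum_{l\ge1}\frac{c_l}{2l(2l+1)t^{2l}}.$$

The identity $\operatorname{arccosh}z=(2\pi)^{-1}\int_{-\pi}^{\pi}\log(2z-2\cos\omega)\,d\omega$ gives
$$g(t)=\log t-\tfrac12\log\alpha\beta-\sum_{l\ge1}\frac{c_l}{2l\,t^{2l}}.$$
The limit is therefore $\int_0^1g(t/s)\,ds=t\int_t^\infty g(u)u^{-2}\,du$. Integration by parts turns this into $g(t)+th(t)$. ∎

We now match $\alpha$ and $\beta$ to a given $a>0$. Write
$$\vartheta_2(s)=\sum e^{-s(j+1/2)^2},\qquad\vartheta_3(s)=\sum e^{-sj^2},\qquad\vartheta_4(s)=\sum(-1)^je^{-sj^2}.$$
Except in the proof of Theorem 4, we take
$$\alpha=\tfrac12\vartheta_3(a)^2,\qquad\beta=\tfrac12\vartheta_2(a)^2.$$

LEMMA 2. *The $p_j$ are orthonormal for the probability measure on the integers with masses $\mu_k=(2\alpha\cosh ak)^{-1}$. Moreover $A=(\pi/a)\,\vartheta_3(2\pi^2/a)^2$ and $h(A)=a/2$.*

PROOF. We use classical formulas from [1, Chapter 2]. For the nome $e^{-s}$, the elliptic modulus is $\kappa=\vartheta_2^2/\vartheta_3^2$ and the complementary modulus is $\kappa'=\vartheta_4^2/\vartheta_3^2$. The corresponding complete integrals are $K=\frac\pi2\vartheta_3^2$ and $K'=sK/\pi$.

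Stieltjes' continued fraction for the function dn yields the following ([2]; see also [14, Section 3]). The masses $\pi/(2K\cosh sk)$ at the points $k\pi/K$ form a probability measure, and its orthonormal polynomials satisfy (2) with $b_j=j\kappa$ for odd $j$ and $b_j=j$ for even $j$. For $s=a$ we have $K/\pi=\alpha$ and $\kappa=\beta/\alpha$. A change of scale gives the first assertion.

Landen's identities give $A=\frac12\vartheta_3(a/2)^2$ and $B=\frac12\vartheta_4(a/2)^2$. The stated value of $A$ follows by Poisson summation. For $s=a/2$ we thus have $\kappa'=B/A$, $K=\pi A$ and $K'=aA/2$. The substitution $u=A/\sin\omega$ gives $h(A)=K'/A=a/2$. ∎

In particular, for each $T>A$ there is a $c>0$ such that
$$2G(t)=at\quad(t\le A),\qquad 2G(t)\le(a-c)t\quad(t\ge T).\tag{7}$$

LEMMA 3. *Let $\Lambda_\nu=\sum_{j=0}^\nu p_j^2$. As $\nu\to\infty$, uniformly over the integers $k$,*
$$\Lambda_\nu(k)\le\exp\{2\nu G(|k|/\nu)+o(\nu)\}.\tag{8}$$
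*For each $T>A$,*
$$\sum_{|k|>T\nu}\Lambda_\nu(k)\mu_k\to0.\tag{9}$$

PROOF. Fix $T>A$. If $|k|\ge T\nu$ and $1\le j\le\nu$, then Lemma 1 and the monotonicity of $G(t)/t$ give, uniformly,
$$\log|p_j(k)|\le jG(|k|/j)+o(\nu)\le\nu G(|k|/\nu)+o(\nu).$$
If $|k|<T\nu$, Bessel's inequality for the indicator of $\{k\}$ gives $\Lambda_\nu(k)\le1/\mu_k\le2\alpha e^{a|k|}$. In this range $a|k|\le2\nu G(|k|/\nu)+a(T-A)\nu$. Since $T$ may be arbitrarily close to $A$, (8) follows.

By (7) and (8), the terms in (9) are at most $e^{-c|k|+o(\nu)}$. ∎

**3. Saturation.** Let $(\rho_k)$ be a real even sequence. Our hypothesis is the following.

(H) *For some $0<a<\infty$, $\limsup_{k\to\infty}|\rho_k|^{1/k}=e^{-a}$, and $|\rho_k|^{1/k}\to e^{-a}$ along a set $S$ of positive integers of density one.*

After removing finitely many points we may assume that $\rho_k\ne0$ on $S$. Then, as $x\to\infty$,
$$|\rho_j|=e^{-aj+o(x)}\qquad\text{uniformly for } j\in S,\ j\le x.\tag{10}$$

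Small bias requires $q(j)|\rho_j|$ to be small at the first lags. Small variance requires $q$ to become large soon afterwards. The next theorem measures exactly how far these requirements conflict.

THEOREM 1. *Assume* (H) *and fix $T>A$. As $\nu\to\infty$, uniformly over $q\in\mathcal Q_\nu$ and integers $k\ge T\nu$,*
$$q(k)\le\exp\{2\nu G(k/\nu)+o(\nu)\}\max_{j\in S,\ j\le T\nu}q(j)|\rho_j|.\tag{11}$$
*Moreover $\sum p_\nu(k)^4\rho_k^2\le e^{o(\nu)}$, so by Lemma 1 the exponent in* (11) *is attained by $q=p_\nu^2$.*

PROOF. Denote the maximum in (11) by $W$, and choose $T_1\in(A,T)$. Let $Z$ be the set of integers $z$ with $|z|\le T_1\nu$ and $|z|\notin S$. It has $m=o(\nu)$ elements. Put
$$q_1(x)=q(x)\prod_{z\in Z}\Big(\frac{x-z}{\nu}\Big)^2,\qquad I=\sum q_1(j)\mu_j.$$
On the real line, $q_1$ is the squared modulus of a polynomial of degree at most $\nu+m$. Expanding that polynomial in the $p_j$ and applying Schwarz's inequality gives $q_1(k)\le\Lambda_{\nu+m}(k)I$.

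By (9), applied with a constant between $A$ and $T_1$, the terms with $|j|>T_1\nu$ contribute at most $I/2$ to $I$ when $\nu$ is large. The terms with $j\in Z$ vanish. By (10), each remaining term is at most
$$(2T_1)^{2m}q(j)\mu_j\le e^{o(\nu)}W.$$
Hence $I\le e^{o(\nu)}W$.

For $t=k/\nu\ge T$, (8) now yields
$$q(k)(t-T_1)^{2m}\le q_1(k)\le\exp\{2(\nu+m)G(t)+o(\nu)\}\,W.$$
The function $G(t)-\log(t-T_1)$ is bounded on $[T,\infty)$ by (6), and $m=o(\nu)$. This proves (11).

For the last assertion take $0<\eta<c$, with $c$ as in (7). By (H), $|\rho_k|\le C_\eta e^{-(a-\eta)|k|}$. By (7) and (8), $p_\nu(k)^2|\rho_k|$ is at most $e^{\eta T\nu+o(\nu)}$ for $|k|\le T\nu$, and at most $e^{-(c-\eta)|k|+o(\nu)}$ for $|k|>T\nu$. Square, sum, and let $\eta\to0$. ∎

There is a parallel statement for polynomial splines. Put $A_0=2/a$ and
$$G_0(t)=at/2\quad(t\le A_0),\qquad G_0(t)=1+\log(at/2)\quad(t\ge A_0),$$
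and replace $p_\nu(x)$ by $(eax/2\nu)^\nu$. Then (3), (7) and Lemma 1 are immediate, and (6) holds with the limit $1+\log(a/2)$. Since $1+\log u\le u$, the square of the new polynomial obeys the bound in (8). So the last assertion of Theorem 1 holds with the same proof.

To obtain (11) for $q\in\mathcal Q_\nu^0$, choose $j\in S$ with $j\sim2\nu/a$, and combine $q(k)\le q(j)(k/j)^{2\nu}$ with (10). The proofs of Theorems 2, 3 and 5 use no other properties of the operators. *Those theorems therefore hold also with $\mathcal Q_\nu^0$, $A_0$, $G_0$, $D^m$ in place of $\mathcal Q_\nu$, $A$, $G$, $L_m$.*

Now let $\nu=\nu_n\to\infty$, and define
$$N=\frac{\log n}{2a},\qquad y=\frac{\log n}{4\nu+1},\qquad\tau=G^{-1}(y),\qquad M=\nu\tau.\tag{12}$$
The coefficients $\rho_k$ fall to the noise level $n^{-1/2}$ near lag $N$. We shall see that a spline with small bias must nevertheless retain nearly all lags up to $M$. From (12),
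$$\frac MN=\frac{4\nu}{4\nu+1}\cdot\frac{a\tau}{2G(\tau)}\ge1-o(1).\tag{13}$$
If $\tau\le A$, then $M\sim N$. If $\tau>A$, then $\nu=O(\log n)$, and $\log\tau=y+O(1)$ by (6), so that
$$M/n=\exp\{-4\nu y+o(\nu)\}.\tag{14}$$
In both cases $M\to\infty$ and $M=n^{o(1)}$.

THEOREM 2. *Assume* (H), *let $\nu\to\infty$, and fix $C>0$ and $0<\varepsilon<1$.*

(a) *Uniformly over those $q\in\mathcal Q_\nu$ for which $\sum_{|k|\le M}(1-w_k)^2\rho_k^2\le CM/n$,*
$$\min\{w_k:k\in S,\ k\le(1-\varepsilon)M\}\to1.$$

(b) *There are $q\in\mathcal Q_\nu$, defined by operators $L_m$ and depending only on $a,n,\nu,\varepsilon$, for which*
$$\sum(1-w_k)^2\rho_k^2=o(M/n),\qquad\sum w_k^2\le2(1+\varepsilon)^2M+o(M).$$

PROOF. (a) By passing to subsequences we may assume that $\tau$ has a limit in $[0,\infty]$.

If the limit is at most $A$, then $M\sim N$ by (13). For the lags in question, (10) gives $\rho_k^2\ge n^{-1+\varepsilon-o(1)}$. Hence $(1-w_k)^2\le n^{-\varepsilon+o(1)}$.

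If the limit exceeds $A$, then $\lim y>aA/2$. Choose $T>A$ with $aT/2<\lim y$. Since $G(T)\le aT/2$, eventually $T\nu\le M$. For $j\in S$ with $j\le T\nu$, the hypothesis and (14) give
$$(1-w_j)|\rho_j|\le e^{-2\nu y+o(\nu)}.$$
By (10), $1-w_j\le\exp\{\nu(aT-2y)+o(\nu)\}\to0$, which settles these lags. It also shows that $q(j)=(1-w_j)/w_j\le2(1-w_j)$ for large $n$. So the maximum in (11) is at most $e^{-2\nu y+o(\nu)}$.

For $T\nu\le k\le(1-\varepsilon)M$, (6) gives $G(k/\nu)\le y+\log(1-\varepsilon)$. Theorem 1 therefore yields $q(k)\le(1-\varepsilon)^{2\nu}e^{o(\nu)}\to0$.

(b) Let $m$ be the largest integer not exceeding $\nu$ with $(\log n)/(4m+1)\ge G((1+\varepsilon)A)$. Then $m\to\infty$. Let $y',\tau',M'$ be given by (12) with $m$ in place of $\nu$, so that $\tau'\ge(1+\varepsilon)A$.

If $m=\nu$, then $M'=M$. If $m<\nu$, then $\tau'=(1+\varepsilon)A+o(1)$, and (13) gives $M'\le(1+\varepsilon+o(1))N$. In either case $M'\le(1+\varepsilon+o(1))M$.

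Take $q(x)=p_m(x)^2/p_m((1+\varepsilon)M')^2$. The bound on $\sum w_k^2$ follows from (3) and (4). Since $1-w_k\le q(k)$, Theorem 1, Lemma 1 and (6) give
$$\sum(1-w_k)^2\rho_k^2\le e^{-4mG((1+\varepsilon)\tau')+o(m)}\le(1+\varepsilon)^{-4m}e^{-4my'+o(m)}.$$
This is $o(M'/n)$ by (14). ∎

Theorem 2 already settles the estimation of a periodic function in white noise. Suppose that its Fourier coefficients have moduli $\rho_k$ satisfying (H), and that each is observed with variance $1/n$. The integrated mean squared error is $\sum(1-w_k)^2\rho_k^2+n^{-1}\sum w_k^2$, and its infimum over $\mathcal Q_\nu$ is asymptotic to $2M/n$.

**4. Estimation of the spectral density.** Let $X_1,X_2,\dots$ be a real, fourth order stationary sequence with mean zero. Suppose that its covariances $\rho_k$ and its fourth cumulants $\operatorname{cum}(i,j,l)$ are absolutely summable. Put
$$f(\omega)=\sum\rho_ke^{ik\omega},\qquad\sigma^2=\|f\|^2=\sum\rho_k^2>0.$$
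We first verify (H) for ARMA spectra. Their covariances have the form in the next lemma, with the $z_i$ the reciprocal autoregressive roots.

LEMMA 4. *Suppose that for large $k$, $\rho_k$ is a nonempty finite sum $\sum_iP_i(k)z_i^k$, with nonzero polynomials $P_i$ and distinct $z_i$, $0<|z_i|<1$. If no quotient of two distinct $z_i$ of greatest modulus is a root of unity, then* (H) *holds with $e^{-a}=\max|z_i|$.*

PROOF. Among the $z_i$ of greatest modulus, keep those whose $P_i$ has the greatest degree, say $d$. Let $\zeta$ be the vector of the corresponding $z_i/|z_i|$. Then
$$\rho_k=k^de^{-ak}\big(u(\zeta^k)+o(1)\big),$$
where $u$ is a linear form with nonzero coefficients.

By the Kronecker–Weyl theorem, the powers $\zeta^k$ are equidistributed in a compact group consisting of finitely many, say $s$, cosets of a torus. Each coset contains the $\zeta^k$ with $k$ in some residue class modulo $s$. The components of $\zeta^s$ are distinct, so by Vandermonde's determinant $u$ vanishes identically on no coset.

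Since $u$ is real analytic, its zeros have Haar measure zero. Thus the upper density of $\{k:|u(\zeta^k)|\le\eta\}$ tends to 0 with $\eta$. It follows that $S=\{k\ge1:|\rho_k|\ge e^{-ak}/k\}$ has density one. ∎

Let $\hat\rho_k=n^{-1}\sum_{j=1}^{n-|k|}X_jX_{j+|k|}$, which is zero for $|k|\ge n$. The spline to the periodogram is $f_q^*(\omega)=\sum w_k\hat\rho_ke^{ik\omega}$. Define
$$R_n(\nu)=\inf_{q\in\mathcal Q_\nu}E\|f_q^*-f\|^2,$$
and let $R_n^0(\nu)$ be the infimum over $\mathcal Q_\nu^0$. In these infima $L$ and $\lambda$ may depend on both $n$ and $f$.

With $v_k=\operatorname{Var}\hat\rho_k$ and $d_k=\rho_k-w_kE\hat\rho_k$, the risk is $\sum w_k^2v_k+\sum d_k^2$. Since $E\hat\rho_k=(1-|k|/n)_+\rho_k$,
$$(1-w_k)|\rho_k|\le|d_k|\le\min(1,\,1-w_k+|k|/n)\,|\rho_k|.\tag{15}$$
For $0\le k<n$,
$$nv_k=\sum_{|j|<n-k}\Big(1-\frac{k+|j|}n\Big)\big(\rho_j^2+\rho_{j+k}\rho_{j-k}+\operatorname{cum}(k,j,j+k)\big).$$
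The last two terms are absolutely summable jointly in $j$ and $k$. Hence, uniformly over windows,
$$n\sum w_k^2v_k\le\sigma^2\sum w_k^2+O(1),\qquad nv_k\to\sigma^2\ \text{ as } |k|\to\infty,\ k/n\to0.\tag{16}$$

THEOREM 3. *Under the assumptions of this section and* (H), *for every sequence $\nu=\nu_n\to\infty$,*
$$R_n(\nu)\sim\frac{2\sigma^2\nu}n\,G^{-1}\Big(\frac{\log n}{4\nu+1}\Big),\qquad R_n^0(\nu)\sim\frac{2\sigma^2\nu}n\,G_0^{-1}\Big(\frac{\log n}{4\nu+1}\Big).$$

PROOF. For the window in Theorem 2(b), (15) gives $\sum d_k^2=o(M/n)+O(n^{-2})$. By (16) its risk is at most $(2\sigma^2(1+\varepsilon)^2+o(1))M/n$.

Conversely, a window with risk at most $3\sigma^2M/n$ satisfies the hypothesis of Theorem 2(a), by (15). Thus $w_k\to1$ uniformly on a set of $(2(1-\varepsilon)+o(1))M$ lags in $[-M,M]$. Since $M=o(n)$, (16) gives
$$\sum w_k^2v_k\ge(2\sigma^2(1-\varepsilon)-o(1))M/n.$$
Let $\varepsilon\to0$. The polynomial case is the same. ∎

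The following corollaries are stated under the same assumptions on the sequence $X$.

COROLLARY 1. *For any sequence of orders $\nu=\nu_n\ge1$, we have $R_n(\nu)\sim\sigma^2(\log n)/(an)$ if and only if*
$$\liminf\frac\nu{\log n}\ge\frac1{2\pi\,\vartheta_3(2\pi^2/a)^2}.$$
*For $R_n^0(\nu)$ the condition is $\liminf\nu/\log n\ge1/4$.*

PROOF. Suppose that $\nu\to\infty$. By (7) and (13), $M\sim N$ if and only if $\limsup\tau\le A$. This is equivalent to $\liminf\nu/\log n\ge1/(2aA)$. Insert the value of $A$ from Lemma 2, or $A_0=2/a$.

If $\nu$ is bounded along a subsequence, the condition fails. So does the asymptotic relation, since $R_n(\nu)\ge R_n(\lceil\sqrt{\log n}\,\rceil)$ along that subsequence, and likewise for $R_n^0$. ∎

COROLLARY 2. *If $\nu\to\infty$, then*
$$\liminf\frac{R_n(\nu)}{R_n^0(\nu)}\ge\frac\pi4\,\vartheta_4(2\pi^2/a)^2.$$
*If also $\nu=o(\log n)$, the ratio converges to this constant, and $R_n^0(\nu)\sim\dfrac{4\sigma^2}{ae}\,\nu\,n^{-4\nu/(4\nu+1)}$.*

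PROOF. By (6) and Lemma 2, $A\ge2/a$, and $tG'(t)\ge1=tG_0'(t)$ for $t\ge2/a$. So $G^{-1}(y)/G_0^{-1}(y)$ equals 1 for $y\le1$ and is nonincreasing thereafter.

As $y\to\infty$, $G^{-1}(y)\sim\sqrt{\alpha\beta}\,e^{y-1}$, while $G_0^{-1}(y)=(2/a)e^{y-1}$. The limit of the ratio is thus
$$\frac a4\,\vartheta_2(a)\vartheta_3(a)=\frac\pi4\,\vartheta_4(\pi^2/a)\vartheta_3(\pi^2/a)=\frac\pi4\,\vartheta_4(2\pi^2/a)^2,$$
by Poisson summation and Landen's identities. ∎

The critical constant in Corollary 1 is less than $1/2\pi$ and tends to $1/2\pi$ as $a\to0$. This limit has a meaning well beyond geometric decrease. The next theorem does not assume (H). Its right-hand side is the usual asymptotic bound on the risk of the best truncation of the sample covariance series.

THEOREM 4. *Under the assumptions of this section, suppose that $|\rho_k|\le\gamma_{|k|}$, where $\gamma_0,\gamma_1,\dots$ is positive, summable and log-convex. Then*
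$$R_n\Big(\Big\lceil\frac{\log n}{2\pi}\Big\rceil\Big)\le(1+o(1))\sum\min\Big(\gamma_{|k|}^2,\frac{\sigma^2}n\Big).$$
*The statement is false if $1/2\pi$ is replaced by any smaller positive constant.*

PROOF. In this proof take $\alpha=\beta=1$, so that $A=2$ and $G(2)=\pi/2$. By (2), the series $F(z)=\sum_{j\ge0}p_j(x)z^j$ satisfies $(1+z^2)F'=(x-z)F$. Hence
$$F(z)=(1+z^2)^{-1/2}e^{x\arctan z}.$$
In the unit disc $|\operatorname{Re}\arctan z|<\pi/4$, and $|1+z^2|^{-1/2}$ has bounded means over circles about 0. Cauchy's formula therefore gives $p_\nu(x)^2\le Ce^{\pi|x|/2}$ for real $x$, with an absolute constant $C$.

Let $\nu=\lceil(\log n)/2\pi\rceil$, and let $m$ be the first index with $\gamma_m^2\le\sigma^2/n$. The sequence $\gamma_k$ is decreasing and $m\to\infty$. The sum in the theorem equals $(2m-1)\sigma^2/n+\sum_{|k|\ge m}\gamma_{|k|}^2$. Take
$$q(x)=p_\nu(2\nu x/m)^2\big/p_\nu(2\nu(1+\varepsilon))^2.$$
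By (3) and (4), $\sum w_k^2\le(2+2\varepsilon+o(1))m$.

By Lemma 1 and (6), the denominator of $q$ is at least $e^{\pi\nu}(1+\varepsilon)^{2\nu}e^{-o(\nu)}$. Since $e^{\pi\nu}$ lies between $\sqrt n$ and $e^\pi\sqrt n$,
$$q(k)=o(n^{-1/2})\,n^{|k|/2m}\qquad\text{uniformly for }|k|\le m.$$
In the same range, log-convexity gives $\gamma_{|k|}=O(n^{-|k|/2m})$. Also $k\gamma_k$ is bounded. So (15) gives $d_k^2=o(1/n)$ uniformly for $|k|<m$, and $d_k^2\le\gamma_{|k|}^2$ for the other $k$. Apply (16) and let $\varepsilon\to0$.

For the last assertion take a Gaussian sequence with $\rho_k=\gamma_{|k|}=e^{-a|k|}$. The sum is then asymptotic to $\sigma^2(\log n)/(an)$. If $a$ is small enough, Theorem 3 and Corollary 1 exclude this bound for the smaller constant. ∎

**5. Operators chosen from the data.** Theorem 3 concerns nonrandom $q$. A data-driven rule may be superefficient at a single $f$, so we compare such rules on a shrinking neighborhood. Let $U_n$ be the set of functions $\phi=\sum r_ke^{ik\omega}$ with real even coefficients such that
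$$|r_k-\rho_k|\le|\rho_k|/\log n\qquad\text{for all }k.$$
If $f>0$, these are spectral densities for large $n$, and they tend uniformly to $f$. Let $E_\phi$ denote expectation for the centered Gaussian sequence with spectral density $\phi$.

The first assertion below is a version, for these neighborhoods, of the efficiency bound in [4]. Its proof is needed for the second.

THEOREM 5. *Let $f>0$ have coefficients satisfying* (H). *With the infimum over all estimators,*
$$\inf_{f^*}\sup_{\phi\in U_n}E_\phi\|f^*-\phi\|^2\sim\frac{2\sigma^2N}n=\frac{\sigma^2\log n}{an}.$$
*If $\nu\to\infty$, then with the infimum over all measurable rules $\hat q=\hat q(X_1,\dots,X_n)\in\mathcal Q_\nu$,*
$$\inf_{\hat q}\sup_{\phi\in U_n}E_\phi\|f^*_{\hat q}-\phi\|^2\sim\frac{2\sigma^2M}n.$$

PROOF. Relation (15) holds with $r_k$ for $\rho_k$. Relation (16) holds uniformly on $U_n$ with $\sigma^2+o(1)$ for $\sigma^2$. So Theorem 2(b) gives the second upper bound, and the choice $\nu=\lceil\log n\rceil$ gives the first. We treat the lower bounds in two ranges of lags.

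*Lags below $N$.* Let $I=\{k\in S:k\le(1-\varepsilon)N\}$ and $\ell_k=|\rho_k|/\log n$. Put a prior on $U_n$ under which the $r_k$, $k\in I$, are independent with densities
$$\ell_k^{-1}\cos^2\big(\pi(x-\rho_k)/2\ell_k\big),\qquad|x-\rho_k|\le\ell_k,$$
and $r_k=\rho_k$ for the other $k\ge0$. The Fisher information of the $k$th density is $\pi^2/\ell_k^2$. By (10), this is $o(n)$ uniformly on $I$.

Fix a real even trigonometric polynomial $\psi$ of degree $d$, with constant term $\psi_0\ne0$. Fix also a positive autoregressive spectral density $f_1<f$. Consider those $k\ge\sqrt N$ for which $k-d,\dots,k+d$ all lie in $I$. There are $(1-\varepsilon+o(1))N$ of them.

Moving $\phi$ in the direction $u=2\psi\cos k\omega$ changes only the coefficients with indices in $\pm I$, and it changes $r_k$ at rate $\psi_0$. The van Trees inequality [5], applied in this direction, bounds the Bayes mean squared error of any estimator of $r_k$ from below by
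$$\frac{\psi_0^2}{\sup_{U_n}\mathcal I(\phi)+o(n)},\qquad\mathcal I(\phi)=\tfrac12\operatorname{tr}\big[(\Gamma_\phi^{-1}\Gamma_u)^2\big].\tag{17}$$
Here $\Gamma_u$ is the $n\times n$ Toeplitz matrix of the Fourier coefficients of $u$. The quantity $\mathcal I$ is the Fisher information of the sample in the direction $u$, and the term $o(n)$ is that of the prior.

For large $n$ we have $\phi\ge f_1$, so $\Gamma_\phi^{-1}\le\Gamma_{f_1}^{-1}$ and $\mathcal I(\phi)\le\mathcal I(f_1)$. Let $e_0,e_1,\dots$ be the orthonormal polynomials in $e^{i\omega}$ for the measure $f_1\,d\omega/2\pi$. They satisfy $|e_j|^2f_1=1$ once $j$ reaches the autoregressive order [13, Section 11.2]. Bessel's inequality therefore gives
$$2\mathcal I(f_1)=\sum_{0\le j,l<n}\Big|\frac1{2\pi}\int u\,e_j\bar e_l\Big|^2\le\sum_{0\le j<n}\frac1{2\pi}\int\Big(\frac u{f_1}\Big)^2|e_j|^2f_1=n\|u/f_1\|^2+O(1).$$
By the Riemann–Lebesgue lemma, $\|u/f_1\|^2\to2\|\psi/f_1\|^2$ as $k\to\infty$. So $n$ times the bound (17) is at least $\psi_0^2/\|\psi/f_1\|^2-o(1)$.

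We may take $\psi$ uniformly close to $f^2$ and $f_1$ uniformly close to $f$. The last constant is then arbitrarily close to $\sigma^2$. Counting both $k$ and $-k$, we find that for every estimator the lags $|k|\le(1-\varepsilon)N$ contribute at least
$$(2(1-\varepsilon)-o(1))\,\sigma^2N/n\tag{18}$$
to the Bayes risk. This proves the first assertion.

*Lags between $N$ and $M$.* We need consider only rules $\hat q$ with maximum risk at most $3\sigma^2M/n$. The window is now random. We have
$$(1-w_k)|r_k|\le|w_k\hat\rho_k-r_k|+|\hat\rho_k-r_k|,$$
and $|\rho_k|\le2|r_k|$ for large $n$. So there is a constant $C_1$ such that, throughout $U_n$,
$$E_\phi\sum_{|k|\le M}(1-w_k)^2\rho_k^2\le C_1M/n.$$
Fix $C>15C_1$, and let $\Omega$ be the event that this sum is at most $CM/n$. Its probability is at least $1-C_1/C$. Put
$$V=\{k:|k|\in S,\ (1+\varepsilon)N<|k|\le(1-\varepsilon)M\}.$$
Theorem 2(a) is uniform in $q$. Hence on $\Omega$ we have $w_k\ge1-o(1)$ for all $k\in V$, with a nonrandom $o(1)$.

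Let $\xi_k=\hat\rho_k-E_\phi\hat\rho_k$. Then $|w_k\hat\rho_k-r_k|\ge w_k|\xi_k|-|r_k|$, and $r_k^2=o(1/n)$ uniformly on $V$ by (H). As a centered Gaussian quadratic form, $\xi_k$ satisfies $E_\phi\xi_k^4\le15v_k^2$. Schwarz's inequality gives
$$E_\phi[1_\Omega\xi_k^2]\ge(1-\delta)v_k,\qquad\delta=\sqrt{15C_1/C}.$$
Thus each $k\in V$ contributes at least $(1-\delta-o(1))\sigma^2/n$ to the risk at every $\phi\in U_n$, and hence to the Bayes risk.

These lags are disjoint from those in (18), and there are at least $2(1-\varepsilon)M-2(1+\varepsilon)N-o(M)$ of them. Since $N\le(1+o(1))M$, the Bayes risk is at least
$$2(1-\delta)(1-3\varepsilon-o(1))\,\sigma^2M/n.$$
Let $C\to\infty$ and $\varepsilon\to0$. ∎

**6. Numerical values.** The optimal windows are computed directly from the recurrence (2). The first operators are
$$L_2=D^2+\beta^2,\qquad L_3=D^3+(4\alpha^2+\beta^2)D,\qquad L_4=D^4+(4\alpha^2+10\beta^2)D^2+9\beta^4.$$
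They depend on the spectrum only through $a$, whose estimation is not treated here.

As $a\to0$ we have $B/A\to0$ and $aA\to\pi$. In the limit, (5) becomes
$$G(As)=\operatorname{arccosh}s+s\arcsin(1/s),\qquad s\ge1.$$
The convergence is very fast. The autoregressive component of the example in [3] has $a=\log2$. There $B/A<3\times10^{-6}$, and the constants in Corollaries 1 and 2 differ from $1/2\pi$ and $\pi/4$ by less than $2\times10^{-12}$.

TABLE 1

*Limit of the least risk divided by $\sigma^2(\log n)/(an)$. The last row is for $a\to0$.*

| $\lim\,(\log n)/4\nu$ | $\le1$ | $\pi/2$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| polynomial splines | 1 | 1.13 | 1.36 | 2.46 | 5.02 | 10.92 |
| all operators | 1 | 1 | 1.12 | 1.95 | 3.95 | 8.58 |

These are limits in which $\nu$ grows like $\log n$, and they should not be read as finite sample risks. They show that, for covariances decreasing no faster than in that example, the choice of operator lowers the order needed for efficiency by about 36 percent. At a given growing order it lowers the asymptotic risk by at most about 21.5 percent.
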